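\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\CNOT}{\mathrm{CNOT}}

\title{A Short Proof of the $L^2$ Approximation Theorem\\ for Quantum Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum neural networks serve as trial functions in physics-informed learning. For a network made of an affine feature map, layers of rotations and CNOT rings, and a linear readout, Gupta and Behera stated that $n$ qubits approximate a function with integrable Fourier transform in $L^2(\mu)$ with error at most $\|\widehat f\|_{L^1}/\sqrt n$. Their proof combines Monte Carlo sampling with a Bloch-vector construction, and it assumes that the entangling gates can be removed. This work gives a shorter, deterministic and complete proof. All variational angles are set to zero, the CNOT ring cancels because it is a permutation, and the error bound comes from expanding a square and telescoping. A separate short argument shows that the same bound holds when the number of layers is prescribed in advance.
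\end{abstract}

\section{Introduction}\label{sec:intro}

A quantum neural network (QNN) that encodes its input in rotation angles outputs a trigonometric sum~\cite{SSM}, so its expressive power is a question of Fourier approximation. Gonon and Jacquier~\cite{GJ} designed a circuit whose output is an average of $n$ cosines and obtained the rate $n^{-1/2}$ for functions with integrable Fourier transform. Gupta and Behera~\cite[Theorem~1]{GB} stated the corresponding bound for a standard layered circuit on $n$ qubits, and made it the theoretical basis of their quantum physics-informed solvers for nonlocal equations.

The only proof we know for this layered circuit is the one in~\cite{GB}. It tunes the Bloch vector of a qubit to produce a cosine, turns $\widehat f$ into a probability distribution, draws independent frequencies, bounds the variance of the resulting estimator and selects a good realization. One step is left unjustified: the qubits are treated separately, although every layer entangles them through gates that have no parameters.

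In this work, we prove the theorem without sampling and without tuning any variational gate. The only result quoted is the Fourier inversion formula. The underlying ideas, greedy selection and the periodicity of a CNOT circuit, are known and are credited in Section~\ref{sec:bg}. We use them to obtain the following.
\begin{itemize}
\item A complete proof of the theorem in three short steps: a permutation has finite order; some cosine correlates with a given function at least as well as $f$ does; and a telescoping sum.
\item An extension to every prescribed number of layers. The proof of the theorem does not depend on it.
\end{itemize}
Section~\ref{sec:problem} states the bound, and Section~\ref{sec:bg} describes earlier arguments and the network. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:depth} treats prescribed depth, and Section~\ref{sec:concl} concludes.

\medskip\noindent
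\textbf{Notation:} The spaces $C(\R^d)$ and $L^2(\mu)$ consist of real functions, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(\mu)$. As in~\cite{GB}, $\widehat f(\xi)=\int_{\R^d}f(\bx)e^{-i\xi\cdot\bx}\,d\bx$. A \emph{cosine} is a function $\bx\mapsto\cos(\ba\cdot\bx+b)$ with $\ba\in\R^d$ and $b\in\R$. The Pauli operators on qubit $j$ are $X_j$ and $Z_j$, and $\CNOT_{j,k}$ has control $j$ and target $k$.

\section{Problem Statement}\label{sec:problem}

Throughout, $\mu$ is a probability measure on $\R^d$, and $f\in C(\R^d)\cap L^1(\R^d)$ satisfies $\widehat f\in L^1(\R^d)$. Theorem~1 of~\cite{GB} asserts that for every $n\ge1$ some QNN with $n$ qubits has an output $u_\theta$ with
\begin{equation}\label{eq:goal}
\|f-u_\theta\|\le\frac{\|\widehat f\|_{L^1}}{\sqrt n}.
\end{equation}
The statement places no restriction on the number of layers.

Under these hypotheses the Fourier inversion formula~\cite[Chapter~8]{Folland} reads
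\begin{equation}\label{eq:inv}
f(\bx)=(2\pi)^{-d}\int_{\R^d}\widehat f(\xi)\,e^{i\xi\cdot\bx}\,d\xi
\qquad\text{for every }\bx\in\R^d .
\end{equation}
In particular $|f|\le\Lambda$, where
\[
\Lambda:=(2\pi)^{-d}\|\widehat f\|_{L^1}.
\]
We prove~\eqref{eq:goal} with the smaller number $\Lambda$ in place of $\|\widehat f\|_{L^1}$. This also covers the normalization in which inversion has no prefactor, which is used in~\cite{GJ} and inside the proof in~\cite{GB}. In that normalization the $L^1$ norm of the transform is exactly $\Lambda$.

\section{Background and Related Works}\label{sec:bg}

We first recall the two classical routes to the rate $n^{-1/2}$, and then define the network.

\subsection{Sampling and Greedy Approximation}

The sampling argument used in~\cite{GB,GJ} is due to Maurey~\cite{Pisier} and was applied to neural networks by Barron~\cite{Barron}. The deterministic alternative goes back to Jones~\cite{Jones}; see also~\cite{Barron}. There one places $f$ in the closed convex hull of a dictionary, optimizes an element and a step size at each stage, and solves a recursion for the error. With equal weights, greedy selection becomes a folklore argument with the law of cosines, recalled in~\cite[Section~3]{Ivanov}. It is also known as herding~\cite{Welling,CWS}, a case of the Frank--Wolfe method~\cite{BLO}. The induction in Theorem~\ref{thm:main} is the herding recursion. We read its selection step directly from~\eqref{eq:inv}, so no statement about convex hulls is needed.

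\subsection{Construction of the QNN}\label{sec:qnn}

The following is the architecture of~\cite[Section~3.2.1]{GB}. Let $R_y(t)=e^{-itY/2}$ and $R_z(t)=e^{-itZ/2}$ be the usual Pauli rotations. An input $\bx$ determines the angles $z_j=\ba_j\cdot\bx+b_j$ and the product state
\begin{equation}\label{eq:state}
\ket{\psi(\bx)}=\bigotimes_{j=1}^nR_y(z_j)\ket0
=\bigotimes_{j=1}^n\Big(\cos\frac{z_j}2\ket0+\sin\frac{z_j}2\ket1\Big).
\end{equation}
This state passes through $U=U_L\cdots U_1$, where $L\ge1$ is the depth and
\begin{equation}\label{eq:layer}
\begin{aligned}
U_\ell&=E\,\bigotimes_{j=1}^nR_z(\gamma_{\ell j})R_y(\beta_{\ell j})R_z(\alpha_{\ell j}),\\
E&=\CNOT_{1,2}\,\CNOT_{2,3}\cdots\CNOT_{n-1,n}\,\CNOT_{n,1}.
\end{aligned}
\end{equation}
For $n=1$ we take $E=I$. The output is
\[
u_\theta(\bx)=c_0+\sum_{j=1}^nc_j\phi_j(\bx),
\qquad
\phi_j(\bx)=\bra{\psi(\bx)}U^\dagger Z_jU\ket{\psi(\bx)}.
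\]
The parameters are $\theta=\{\ba,\boldsymbol b,\Gamma,\boldsymbol c,c_0\}$, where $\Gamma$ lists the angles in~\eqref{eq:layer}.

\subsection{The Entangling Layer}

The proof of~\cite[Lemma~1]{GB} calls for angles that make the whole circuit act on a single qubit, but does not exhibit them. For $L=1$ and $n\ge2$ there are none, since $E$ is not a tensor product of one-qubit gates. That lemma also produces one cosine with the other inputs set to zero, whereas the theorem needs all the cosines at once.

Both points are settled by the fact that a CNOT circuit has finite order. This fact is recorded in~\cite[Proposition~3.4]{Wu}, and Iwakiri and Kanno~\cite{IK} use it to invert a CNOT ladder. Section~\ref{sec:depth} draws on another known idea: a CNOT staircase combined with Hadamard gates implements the Kramers--Wannier duality~\cite{XOP}, which acts as half of a translation~\cite{ZS}. We verify the identities needed for the ring directly.

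\section{Approximation Capabilities of the QNN}\label{sec:proof}

We identify the output of the circuit, show how to choose one cosine, and then repeat that choice.

\begin{proposition}\label{prop:circuit}
For every $n\ge1$ there is a depth $L$ at which the $n$-qubit QNN with $\Gamma=0$ has output
\[
u_\theta(\bx)=c_0+\sum_{j=1}^nc_j\cos(\ba_j\cdot\bx+b_j).
\]
\end{proposition}

\begin{proof}
The gate $E$ permutes the computational basis, so $E^L=I$ for some $L\ge1$. With $\Gamma=0$ we have $U=E^L=I$, and~\eqref{eq:state} gives $\phi_j=\cos^2(z_j/2)-\sin^2(z_j/2)=\cos z_j$.
\end{proof}

It remains to approximate $f$ by a combination of cosines. The next lemma supplies them one at a time.

\begin{lemma}\label{lem:cos}
For every $r\in L^2(\mu)$ there is a function $g(\bx)=\Lambda\cos(\ba\cdot\bx+b)$ with $\langle r,f\rangle\le\langle r,g\rangle$.
\end{lemma}

\begin{proof}
Let $\rho(\xi)=\int r(\bx)e^{i\xi\cdot\bx}\,d\mu(\bx)$. Since $r\in L^1(\mu)$ and $\widehat f\in L^1(\R^d)$, formula~\eqref{eq:inv} and Fubini's theorem give
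\[
\langle r,f\rangle\le(2\pi)^{-d}\int_{\R^d}|\widehat f(\xi)|\,|\rho(\xi)|\,d\xi\le\Lambda\,|\rho(\ba)|
\]
for some $\ba\in\R^d$, because $|\rho|$ cannot lie strictly below its weighted mean everywhere. (If $\Lambda=0$, any $\ba$ will do.) Choose $b$ with $e^{ib}\rho(\ba)=|\rho(\ba)|$. Taking real parts gives $\langle r,g\rangle=\Lambda|\rho(\ba)|$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $\R^d$, and let $f\in C(\R^d)\cap L^1(\R^d)$ have $\widehat f\in L^1(\R^d)$. For every $n\ge1$ there is a QNN with $n$ qubits such that
\[
\|f-u_\theta\|_{L^2(\mu)}\le\frac{\Lambda}{\sqrt n}\le\frac{\|\widehat f\|_{L^1}}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Put $h_1=f$. For $k\ge2$, let $g_k$ be given by Lemma~\ref{lem:cos} for $r=h_{k-1}+f$, and put $h_k=r-g_k$. Then
\[
\|h_k\|^2-\|h_{k-1}\|^2=\|r-g_k\|^2-\|r-f\|^2
=2\langle r,f-g_k\rangle+\|g_k\|^2-\|f\|^2\le\Lambda^2 .
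\]
Since $\|h_1\|^2\le\Lambda^2$, summing gives $\|h_n\|^2\le n\Lambda^2$. But $h_n=nf-g_2-\dots-g_n$, so
\begin{equation}\label{eq:fn}
\|f-f_n\|\le\frac{\Lambda}{\sqrt n},
\qquad\text{where }f_n:=\frac1n\sum_{k=2}^ng_k .
\end{equation}
By Proposition~\ref{prop:circuit}, $f_n$ is the output of a QNN with $n$ qubits.
\end{proof}

\begin{remark}
The approximant $f_n$ uses only $n-1$ cosines, with $f_1=0$, and one sequence $g_2,g_3,\dots$ serves all $n$. The only property of $E$ used is that it has finite order. Theorem~\ref{thm:main} therefore holds for any arrangement of the CNOT gates.
\end{remark}

\section{Extension to Circuits of Prescribed Depth}\label{sec:depth}

The theorem of~\cite{GB} is now proved. However, the depth in Proposition~\ref{prop:circuit} depends on $n$ and may be large, while in computations it is fixed beforehand. We show that~\eqref{eq:goal} holds at every depth. The only change is to use Hadamard gates as the rotations.

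\begin{proposition}\label{prop:depth}
Let $n\ge2$ and $L\ge1$. Put $m=n$ if $L$ is even and $m=\lceil n/2\rceil$ if $L$ is odd. Every linear combination of $m-1$ cosines is the output of a QNN with $n$ qubits and $L$ layers.
\end{proposition}

\begin{proof}
Take every rotation block to be $R_y(\pi/2)R_z(\pi)=-iH$, where $H$ is the Hadamard gate. Up to a phase, each layer is then $V=EH^{\otimes n}$. Applying the gates of~\eqref{eq:layer} from right to left gives, with sums modulo $2$,
\[
E\ket{s_1,\dots,s_n}=\ket{s_n+s_1,\;s_n+s_1+s_2,\;s_2+s_3,\;\dots,\;s_{n-1}+s_n}.
\]
For $3\le k\le n$, output bit $k$ is $s_{k-1}+s_k$, and flipping $s_{k-1}$ flips exactly the output bits $k-1$ and $k$. Output bit $2$ and input bit $s_n$ are read off in the same way. Hence
\begin{align*}
E^\dagger Z_kE&=Z_{k-1}Z_k, & E^\dagger X_{k-1}X_kE&=X_{k-1}\qquad(3\le k\le n),\\
E^\dagger Z_2E&=Z_nZ_1Z_2, & E^\dagger X_nX_1X_2E&=X_n .
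\end{align*}
Conjugation by $H$ exchanges $X$ and $Z$, so the map $M\mapsto V^\dagger MV$ runs through the cycle
\[
Z_n\mapsto X_{n-1}X_n\mapsto Z_{n-1}\mapsto\cdots\mapsto X_2X_3\mapsto Z_2\mapsto X_nX_1X_2\mapsto Z_n .
\]
(For $n=2$ the cycle is $Z_2\mapsto X_1\mapsto Z_2$.) In the product state~\eqref{eq:state}, $Z_j$ has expectation $\cos z_j$ and $X_j$ has expectation $\sin z_j$.

If $L$ is even, the outputs $\phi_2,\dots,\phi_n$ are therefore $\cos z_2,\dots,\cos z_n$ in some order. If $L$ is odd, they include $\sin z_j\sin z_{j+1}$ for $2\le j<n$. In that case set $z_j\equiv\pi/2$ for all odd $j$. This leaves the output $\cos(z_j-\pi/2)$ for each of the $\lceil n/2\rceil-1$ even indices $j<n$. In both cases $m-1$ outputs are cosines that can be chosen independently, and the readout forms any linear combination of them.
\end{proof}

\begin{theorem}\label{thm:depth}
Under the hypotheses of Theorem~\ref{thm:main}, for all $n\ge1$ and $L\ge1$ there is a QNN with $n$ qubits and $L$ layers that satisfies~\eqref{eq:goal}. Its error is at most $\Lambda/\sqrt n$ if $L$ is even, and at most $\sqrt2\,\Lambda/\sqrt n$ if $L$ is odd.
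\end{theorem}

\begin{proof}
For $n=1$ take $u_\theta=0$. Otherwise Proposition~\ref{prop:depth} realizes the function $f_m$ of~\eqref{eq:fn}, whose error is at most $\Lambda/\sqrt m$. Finally, $\sqrt2\,\Lambda\le(2\pi)^d\Lambda=\|\widehat f\|_{L^1}$.
\end{proof}

\begin{remark}
An implementation may apply the CNOT gates of~\eqref{eq:layer} from left to right, which replaces $E$ by $E^{-1}$. Theorem~\ref{thm:main} is unaffected. Proposition~\ref{prop:depth} and Theorem~\ref{thm:depth} remain true for every $L\ge2$; we make no claim for $L=1$ in this variant. Indeed, conjugation by $H^{\otimes n}$ exchanges the control and target of each CNOT. Thus $F=H^{\otimes n}E^{-1}H^{\otimes n}$ and $S=E^{-1}F$ satisfy
\begin{align*}
F\ket{s_1,\dots,s_n}&=\ket{s_1+s_2,\;\dots,\;s_{n-1}+s_n,\;s_n+s_1+s_2},\\
S\ket{s_1,\dots,s_n}&=\ket{s_1,\;s_1+s_3,\;\dots,\;s_1+s_n,\;s_2}.
\end{align*}
When qubit $1$ is in the state $\ket0$, the gate $S$ keeps it there and shifts the other qubits cyclically. With $H$ or $I$ as rotations, and $q\ge1$, the circuit realizes $S^q$ at depth $2q$ and $S^qF$ at depth $2q+1$. In the first case take $z_1\equiv0$, which yields the outputs $\cos z_2,\dots,\cos z_n$. In the second, take $z_j\equiv0$ for $j=1$ and for all even $j$. Then $F$ leaves qubit $1$ in $\ket0$ and writes $s_j$ into qubit $j-1$ for each odd $j\ge3$. This yields the output $\cos z_j$ for these $\lceil n/2\rceil-1$ indices.
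\end{remark}

\section{Conclusion}\label{sec:concl}

We have proved the approximation theorem of Gupta and Behera from Fourier inversion alone. The finite order of the CNOT ring replaces the Bloch-vector construction and justifies treating the qubits separately. One telescoping inequality replaces the sampling distribution, the independent samples, the variance estimate and the choice of a realization. With Hadamard gates as the rotations, the bound holds at every prescribed depth. In both constructions the variational angles are independent of $f$ and $\mu$, so the rate $n^{-1/2}$ is attained by adjusting only the affine encoding and the linear readout.

\end{document}
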